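\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\med}{med}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{The Optimal Median Distortion\\ of Peer Selection Is 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{peer selection}, $n$ agents in an unknown metric space rank one another by distance and elect one of their number. We ask how well they can minimize the median distance to the winner. In general elections the best deterministic distortion for this objective is 5, and Anshelevich and Postl obtained 4 by randomizing. For peer selection we give a deterministic polynomial-time mechanism with distortion 2. This is optimal: for even $n$, every randomized mechanism has distortion at least $2-2/n$. Peer selection is usually analyzed through the more general model of $0$-decisive agents, but in that model no deterministic mechanism has median distortion below 3. Our factor of 2 extends to any one prescribed percentile above the median, while the best deterministic factor for all of these percentiles at once, the median included, is exactly 3. The same technique finds a 2-individually fair clustering from the points' rankings of one another, matching the best guarantee possible when all distances are known.
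\end{abstract}

\section{Introduction}

A department choosing its chair holds an unusual kind of election: every voter is a candidate, and every candidate casts a ballot. This is known as \emph{peer selection}. Suppose that the members are points of a metric space, and that each prefers those who are closer to her. A mechanism sees their rankings but not the distances. Its \emph{distortion} is the largest factor by which the cost of its winner can exceed the cost of the best candidate.

Anshelevich and Postl \cite{AP} brought such elections into the study of metric distortion through the notion of \emph{decisiveness}. An agent is $\alpha$-decisive if her distance to her first choice is at most $\alpha$ times her distance to her second. A peer is at distance zero from herself, so peers are $0$-decisive. The same paper treats two objectives, the sum of the agents' costs and their median. The median is attractive because a distant minority cannot drive it up. In general metric spaces, however, decisiveness enters only their bounds for the sum. Their bound for the median, 4, makes no use of it.

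We ask what the median distortion of peer selection is, and whether $0$-decisiveness accounts for it. The answer is 2, and $0$-decisiveness does not account for it. What matters is that the candidates vote. The distance between two peers appears on both of their ballots, so comparisons made by different agents can be chained together. Our mechanism follows such chains until it reaches an agent whose cost is provably within a factor of 2 of the optimum.

\subsection{Our Contributions}

Our main result is a deterministic mechanism for peer selection, \emph{Objection Chain}, with median distortion at most 2 in every metric space (Theorem~\ref{thm:main}). It uses the full rankings and runs in time $O(n^3)$. Randomization cannot improve the constant (Theorem~\ref{thm:lower}). The standard mechanisms for the median do not reach it: even among peers, every Condorcet method has distortion at least 3, and Plurality Veto has distortion at least 4.

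We then keep the agents $0$-decisive, but allow alternatives at which no agent is located. Three such alternatives are enough to force distortion 3 on every deterministic mechanism (Theorem~\ref{thm:decisive-lower}). In this setting we obtain distortion 4 deterministically and $3-1/n$ with randomization (Theorem~\ref{thm:decisive-upper}). Table~\ref{table:results} compares the three settings.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Deterministic & Randomized \\ \hline
General elections & $5$ \cite{ABEPS} & at most $4$ \cite{AP} \\ \hline
$0$-decisive agents & between $3$ and $4$ & between $2$ and $3$ \\ \hline
Peer selection & $\mathbf{2}$ & $\mathbf{2}$ \\ \hline
\end{tabular}
\caption{The best possible median distortion, in the worst case over all numbers of agents and alternatives. The last two rows are proved in this paper.}
\label{table:results}
\end{table}

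Finally, we consider other percentiles in peer selection. For any given $k$, Objection Chain returns at most $\lfloor n/k\rfloor$ agents, one of whom minimizes the $k$-th smallest cost to within a factor of 2. For $k>n/2$ this is a single winner. If one deterministic winner must serve every $k>n/2$, the optimal factor rises to exactly 3 (Theorem~\ref{thm:simultaneous}). The second half of the mechanism also computes a 2-individually fair clustering (Theorem~\ref{thm:fair}). No smaller factor can be guaranteed even when the metric is known, so for this problem rankings are as good as distances in the worst case.

\subsection{Related Work}

Anshelevich et al.\ \cite{ABEPS} introduced metric distortion. They showed that Copeland attains the optimal deterministic median distortion of 5, and that deterministic distortion is unbounded for percentiles below the median. Kizilkaya and Kempe \cite{KK25} proved that 5 is optimal for every percentile in $[1/2,1)$ and is attained by Plurality Veto \cite{KK22}. Anshelevich and Postl \cite{AP} gave the randomized mechanism Uncovered Set Min-Cover, with median distortion 4, and a lower bound of 3 for general elections. Anshelevich and Zhu \cite{AZ} obtained distortion 3 when the distances between alternatives are known.

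Work on the distortion of peer selection has concentrated on the sum and the maximum. For the sum, the deterministic bound of $2+\alpha$ of Gkatzelis, Halpern, and Shah \cite{GHS} gives 2, and the optimal randomized distortion lies between $1+1/\sqrt3$ and $7/4$ \cite{OGO}. Both upper bounds hold for all $0$-decisive instances, whereas ours cannot. Cembrano and Shahkarami \cite{CS} point out that a common set of voters and candidates is a structural change beyond decisiveness, and study committees on the line. Burkhardt et al.\ \cite{BCF} study standard clustering objectives when points rank one another.

With known distances, our objective is the 1-center problem with outliers (see, e.g., \cite{Nar}). Individually fair clustering is due to Jung, Kannan, and Lutz \cite{JKL}, who proved that its optimal factor is 2. Their algorithm processes points in order of neighborhood radius, an order which rankings do not determine. Kellerhals and Peters showed that $\beta$-proportional clusterings are $(1+\beta)$-individually fair \cite{KP24}, and that rankings suffice for $\beta=2+\sqrt5$ \cite{KP25}. Together these give the factor $3+\sqrt5$ from rankings. We know of no earlier ordinal algorithm attaining 2.

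We borrow two ideas. Greedily choosing centers with disjoint neighborhoods is the approach of \cite{JKL}. The observation that symmetric weights are monotone along a chain of preferences, and hence constant around a cycle, is familiar from ordinal matching, where it is used to simulate the greedy algorithm \cite{AS}. Our contribution is to identify two graphs to which this observation applies and which together control the median.

\section{Preliminaries}

\paragraph{Peer Selection.} There is a set $N$ of $n$ agents, which is also the set of alternatives (except in Section~\ref{sec:decisive}). Each agent $i$ submits a strict ranking $\succ_i$ of all alternatives. We write $X\succeq_i Y$ if $X\succ_i Y$ or $X=Y$. A metric $d$ is \emph{consistent} with the profile if $X\succ_i Y$ implies $d(i,X)\le d(i,Y)$. As in \cite{AP}, distinct points may be at distance zero, and an agent may break ties in any way. In our peer selection examples each agent ranks herself first.

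\paragraph{Percentile Costs and Distortion.} For $1\le k\le n$, let $r_k(X)$ be the $k$-th smallest of the $n$ numbers $d(i,X)$, $i\in N$. The median cost $\med(X)$ is $r_k(X)$ for $k=\lfloor n/2\rfloor+1$. A mechanism has distortion at most $D$ for $r_k$ if, for every profile and every consistent metric, its winner $W$ satisfies
\[
\mathbb{E}[r_k(W)]\le D\cdot\min_X r_k(X).
\]
Its distortion is the least such $D$.

\paragraph{Neighborhoods.} When $k$ is fixed we write $r$ for $r_k$. The \emph{neighborhood} $B(X)$ consists of the first $k$ agents in the ranking of $X$. The mechanism knows this set, though not its radius. Since $d$ is symmetric, the radius is exactly $r(X)$, and so
\begin{equation}\label{eq:ball}
d(X,Y)\le r(X)\ \text{ if } Y\in B(X),\qquad d(X,Y)\ge r(X)\ \text{ if } Y\notin B(X).
\end{equation}
All $k$ members of $B(X)$ are within distance $d(X,Y)+r(X)$ of $Y$. Thus, for all $X$ and $Y$,
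\begin{equation}\label{eq:lip}
r(Y)\le d(X,Y)+r(X).
\end{equation}

\paragraph{Terminal Vertices.} A vertex $Y$ of a finite directed graph is \emph{terminal} if every vertex reachable from $Y$ has a path back to $Y$. Equivalently, no arc leaves the strongly connected component of $Y$. Every vertex can reach a terminal vertex, and every arc out of a terminal vertex lies on a directed cycle.

\paragraph{Examples.} Consider nine agents in the shortest-path metric of the following graph. Edges of length 1 join $X$ to $z_1,z_2,u_1,u_2$ and join $Y$ to $u_1,u_2$. Edges of length 3 join $Y$ to $o_1,o_2,o_3$. Let $u_1$ and $u_2$ break their ties in favor of $Y$. Against any of $X,z_1,z_2,u_1,u_2$, agent $Y$ has her own vote, the votes of $o_1,o_2,o_3$, and the vote of at least one of $u_1,u_2$. Against $o_j$ she has eight votes. So $Y$ is the Condorcet winner, yet $\med(Y)=3$ and $\med(X)=1$. In particular, Copeland and Uncovered Set Min-Cover have distortion at least 3 among peers.

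Under Plurality Veto, peers take turns deleting their least preferred remaining alternative until one is left. Place seven agents on the line at $-1,-1,0,1,3,10,10$. The agents at $-1$ go first and delete those at $10$. The agent at $1$, breaking a tie, deletes an agent at $-1$. The agents at $10$ delete the other agent at $-1$ and the agent at $0$. Finally, the agent at $3$ deletes the agent at $1$ and wins. Her median cost is 4, while that of the agent at $0$ is 1.

\section{Median Agent Cost in Peer Selection}

Nothing is gained by restricting the arguments of this section to the median, so we fix an arbitrary $k$.

\subsection{A Lower Bound}

We first show that no constant below 2 is possible.

\begin{thm}\label{thm:lower}
Let $n$ be even and $2\le k\le n$. Every randomized peer selection mechanism has distortion at least $2-2/n$ for $r_k$, and in particular for the median.
\end{thm}
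\begin{proof}
Partition the edges of the complete graph on $N$ into perfect matchings $M_1,\dots,M_{n-1}$. Each agent ranks herself first, followed by her partners in $M_1,\dots,M_{n-1}$ in this order. For one of the $n/2$ pairs $e\in M_{k-1}$, the mechanism elects a member of $e$ with probability at most $2/n$.

Give distance 1 to the pairs in $M_1\cup\dots\cup M_{k-2}\cup\{e\}$ and distance 2 to all other pairs of distinct agents. This is a metric consistent with the profile. The value $r(X)$ is the distance from $X$ to her partner in $M_{k-1}$. It equals 1 for the members of $e$ and 2 for everyone else, so the expected cost is at least $2-2/n$.
\end{proof}

\subsection{An Optimal Mechanism}

The mechanism has two stages, each based on a directed graph that depends only on the profile. In the lemmas below, $d$ is any consistent metric.

The first stage removes the additive loss in \eqref{eq:lip}. The \emph{descent graph} on $N$ has an arc $X\to Y$ whenever $Y\in B(X)$ and $X\notin B(Y)$. We call an agent \emph{settled} if she is terminal in this graph.

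\begin{lem}\label{lem:settled}
The following statements hold.
\begin{enumerate}
\item[(a)] If $Y$ is reachable from $X$ in the descent graph, then $r(Y)\le r(X)$. In particular, some settled agent minimizes $r$.
\item[(b)] If $Y$ is settled and $X\in B(Y)$, then $r(Y)\le 2r(X)$.
\item[(c)] If $Y$ is settled, then $r(Y)\le\max\{2r(X),\,d(X,Y)\}$ for every agent $X$.
\end{enumerate}
\end{lem}
\begin{proof}
For an arc $X\to Y$, \eqref{eq:ball} gives $r(Y)\le d(X,Y)\le r(X)$. Since an optimal agent can reach a settled one, (a) follows.

For (b), by \eqref{eq:lip} it is enough to show that $d(X,Y)\le r(X)$. If $Y\in B(X)$, this is \eqref{eq:ball}. Otherwise $Y\to X$ is an arc. As $Y$ is settled, there is a path from $X$ back to $Y$, and (a) gives $d(X,Y)\le r(Y)\le r(X)$.

For (c), use (b) if $X\in B(Y)$. If $X\notin B(Y)$, then $r(Y)\le d(X,Y)$ by \eqref{eq:ball}.
\end{proof}

It now suffices to find a settled agent within distance $2r(X)$ of a settled optimum $X$. We do not know which settled agent is optimal, so we will achieve this for all of them.

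Say that $Z$ \emph{challenges} $X$ if $Z\succeq_i X$ for some $i\in B(X)$. Say that $X$ \emph{accepts} $Y$ if $Y\succeq_X Z$ for some $Z$ that challenges $X$. Every agent accepts all of her challengers, and she is one of them herself. Notice that acceptance refers to the ballot of the \emph{candidate} $X$.

\begin{lem}\label{lem:accept}
If $X$ accepts $Y$, then $d(X,Y)\le 2r(X)$.
\end{lem}
\begin{proof}
Choose $Z$ and $i\in B(X)$ with $Y\succeq_X Z$ and $Z\succeq_i X$. Then
\[
d(X,Y)\le d(X,Z)\le d(X,i)+d(i,Z)\le 2d(X,i)\le 2r(X).\qedhere
\]
\end{proof}

The \emph{objection graph} on $N$ has an arc $Y\to X$ whenever $B(X)\cap B(Y)\ne\emptyset$ and $X$ does not accept $Y$. One can think of $Y$ as the current nominee, and of $X$ as an agent who objects and takes her place. The next lemma is the heart of the proof: successive objections come from closer and closer by.

\begin{lem}\label{lem:chain}
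If $Y\to X\to Z$ are consecutive arcs of the objection graph, then $Z$ challenges $X$, and $d(X,Z)\le d(Y,X)$.
\end{lem}
\begin{proof}
Since $X\to Z$ is an arc, there is an agent $i\in B(X)\cap B(Z)$, and $Z$ does not accept $X$. In particular $X$ does not challenge $Z$, so $Z\succ_i X$. As $i\in B(X)$, this shows that $Z$ challenges $X$.

Since $Y\to X$ is an arc, $X$ does not accept $Y$. She therefore ranks $Y$ below all of her challengers, including $Z$. Hence $d(X,Z)\le d(X,Y)$.
\end{proof}

If no agent is equidistant from two others, these inequalities are strict and the objection graph is acyclic, however many cycles the majority relation has. With ties it may have cycles, but they do no harm.

\begin{lem}\label{lem:terminal}
Let $U\subseteq N$, and let $Y$ be terminal in the subgraph of the objection graph induced by $U$. Then $d(X,Y)\le 2r(X)$ for every $X\in U$ with $B(X)\cap B(Y)\neq\emptyset$.
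\end{lem}
\begin{proof}
If $X$ accepts $Y$, apply Lemma~\ref{lem:accept}. Otherwise $Y\to X$ is an arc of the induced subgraph, and it lies on a directed cycle $Y\to X\to Z\to\dots\to Y$. By Lemma~\ref{lem:chain}, the length under $d$ of each arc of the cycle is at most that of the preceding arc. All these lengths are therefore equal, and $d(X,Y)=d(X,Z)$. By the same lemma $Z$ challenges $X$. Thus $X$ accepts $Z$, and $d(X,Z)\le 2r(X)$.
\end{proof}

Algorithm~\ref{alg:main} puts the two stages together. If $k>n/2$, any two neighborhoods meet, and its loop runs exactly once.

\begin{algorithm}[h]
\caption{Objection Chain}
\label{alg:main}
\begin{algorithmic}
\REQUIRE A peer selection profile and an integer $1\le k\le n$
\ENSURE A set $L$ of agents (a single winner if $k>n/2$)
\STATE Build the descent graph and the objection graph on $N$
\STATE $U\gets$ the set of settled agents; \quad $L\gets\emptyset$
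\WHILE{$U\ne\emptyset$}
\STATE $Y\gets$ any terminal vertex of the subgraph of the objection graph induced by $U$
\STATE $L\gets L\cup\{Y\}$
\STATE $U\gets\{X\in U: B(X)\cap B(Y)=\emptyset\}$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every peer selection profile and every $k$, Objection Chain returns in time $O(n^3)$ a set $L$ of at most $\lfloor n/k\rfloor$ agents such that, in every consistent metric,
\[
\min_{Y\in L} r_k(Y)\le 2\min_{X\in N} r_k(X).
\]
In particular, for $k=\lfloor n/2\rfloor+1$ it is a deterministic mechanism with median distortion at most 2.
\end{thm}
\begin{proof}
Each iteration removes at least $Y$ from $U$. The agents of $L$ have pairwise disjoint neighborhoods of size $k$, so $|L|\le\lfloor n/k\rfloor$. Both graphs can be built in time $O(n^3)$, and each iteration takes time $O(n^2)$.

Fix a consistent metric. By Lemma~\ref{lem:settled}(a), some settled agent $X$ is optimal. Let $Y$ be the agent chosen in the iteration that removes $X$ from $U$. Their neighborhoods meet, so $d(X,Y)\le 2r(X)$ by Lemma~\ref{lem:terminal}. Since $Y$ is settled, Lemma~\ref{lem:settled}(c) gives $r(Y)\le 2r(X)$.
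\end{proof}

\section{Median Agent Cost for $0$-Decisive Agents}\label{sec:decisive}

In this section the alternatives form a separate set. We assume only that each agent $i$ is at distance zero from her first choice $t(i)$.

The agents still rank one another implicitly. Since $d(i,j)=d(i,t(j))$, we may let $i$ order the agents $j$ according to her ranking of $t(j)$, with agents who share a first choice in any order. This \emph{induced profile} is consistent with $d$, and $\med(t(j))=\med(j)$. Consequently, if every alternative is somebody's first choice, Theorem~\ref{thm:main} still gives distortion 2. Without this condition the bound fails.

\begin{thm}\label{thm:decisive-lower}
For $0$-decisive agents, every deterministic mechanism has median distortion at least 3. This holds on a profile in which only three alternatives receive no first-place vote.
\end{thm}
\begin{proof}
There are twelve alternatives, which we call \emph{sites}. For each $i$ modulo 3 there is a set $A_i$ of two sites, a site $P_i$, and a site $X_i$. Two agents are located at each site of $A_i$, three at $P_i$, and none at $X_i$. Thus $n=21$, and the median is the 11th smallest cost.

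Define $d_0$ on distinct sites as follows.
\begin{itemize}
\item The distance is 1 between $X_0$ and $A_1\cup A_2\cup\{P_0\}$, and between $X_2$ and $A_1$.
\item The distance is 2 within $A_1\cup A_2\cup\{P_0\}$; between $A_0$ and $A_1\cup A_2\cup\{X_1,X_2\}$; between $X_1$ and $A_2$; between $P_2$ and $A_1\cup\{X_2\}$; and between $X_0$ and $X_2$.
\item All other distances are 3.
\end{itemize}
With distances in $\{1,2,3\}$, the triangle inequality can fail only if two sites at distance 3 are both at distance 1 from a third. The sites at distance 1 from any given site lie within $A_1\cup A_2\cup\{P_0\}$ or within $\{X_0,X_2\}$, so $d_0$ is a metric. Let $d_1$ and $d_2$ be obtained by adding 1 and 2, respectively, to every index in this definition.

Each agent ranks her own site first. She then ranks the blocks in the appropriate header below from left to right, in any order within a block. The entries are her distances under $d_0$.
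\begin{center}
\small
\begin{tabular}{c|cccccccc}
Agent in $A_i$ & $X_{i+1}$ & $X_{i+2}$ & $A_{i+1}\cup A_{i+2}$ & rest of $A_i$ & $P_{i+1}$ & $P_{i+2}$ & $X_i$ & $P_i$\\ \hline
$i=0$ & 2&2&2&3&3&3&3&3\\
$i=1$ & 1&1&2&2&2&2&3&3\\
$i=2$ & 1&2&2&2&2&3&3&3
\end{tabular}

\medskip
\begin{tabular}{c|cccc}
Agent at $P_i$ & $X_i$ & $A_{i+2}$ & $A_{i+1}$ & all other sites\\ \hline
$i=0$ & 1&2&2&3\\
$i=1$ & 3&3&3&3\\
$i=2$ & 2&2&3&3
\end{tabular}
\end{center}
Every row is nondecreasing, so $d_0$ is consistent with the profile. The orders of the blocks are invariant under shifting the indices, so $d_1$ and $d_2$ are consistent as well.

Under $d_0$ there are 11 agents within distance 1 of $X_0$, so $\med(X_0)=1$. The number of agents within distance 2 is 10 for each site of $A_0$, 3 for $P_1$, and 8 for $X_1$. These four sites therefore have median cost 3. Their shifts cover all twelve sites. Whichever site is elected, it has median cost 3 in a consistent metric in which the optimum is 1.
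\end{proof}

The first stage of our mechanism remains useful here, as it needs no ballot from the optimal alternative.

\begin{thm}\label{thm:decisive-upper}
Suppose the agents are $0$-decisive, and form the descent graph of the induced profile with $k=\lfloor n/2\rfloor+1$. Electing the first choice of any settled agent has median distortion at most 4. Drawing an agent uniformly at random, and electing the first choice of a settled agent reachable from her, has median distortion at most $3-1/n$.
\end{thm}
\begin{proof}
Let $\rho$ be the optimal median cost, and let $S$ be a set of $k$ agents within distance $\rho$ of an optimal alternative. Any two members of $S$ are within distance $2\rho$, so $r(i)\le 2\rho$ for all $i\in S$.

If $Y$ is settled, then $B(Y)$ contains some $i\in S$, because $2k>n$. Lemma~\ref{lem:settled}(b) gives $r(Y)\le 2r(i)\le 4\rho$, which is the first claim. If the random agent belongs to $S$, then the winner has cost at most $2\rho$ by Lemma~\ref{lem:settled}(a). As $2k\ge n+1$, the expected cost is at most
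\[
\frac kn\cdot 2\rho+\Bigl(1-\frac kn\Bigr)\cdot 4\rho\le\Bigl(3-\frac1n\Bigr)\rho.\qedhere
\]
\end{proof}

\section{Other Percentiles in Peer Selection}

\subsection{Shortlists and Individually Fair Committees}

For $k\le n/2$, Theorem~\ref{thm:main} provides a shortlist in place of a winner. If $k\ge2$, no deterministic mechanism can guarantee a bounded factor with a shorter list. To see this, divide the agents into $\lfloor n/k\rfloor$ groups of size at least $k$, and let everyone rank her own group first. A shorter list misses some group. Set the distances inside that group to $\epsilon$, and all other distances between distinct agents to 1. Every listed agent then has cost 1, while the optimum is $\epsilon$.

We can also ask for a committee that represents everybody. Following \cite{JKL}, a set $L$ of at most $q$ agents is \emph{$\beta$-individually fair} if each agent $X$ is within distance $\beta\cdot r_{\lceil n/q\rceil}(X)$ of a member of $L$. For every $\beta<2$ there are instances in which no such set exists \cite{JKL}. The second stage of our mechanism attains $\beta=2$ without seeing a single distance.

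\begin{thm}\label{thm:fair}
Run Algorithm~\ref{alg:main} on a peer selection profile, but initialize $U$ to $N$. Then $|L|\le\lfloor n/k\rfloor$, and in every consistent metric
\[
\min_{Y\in L} d(X,Y)\le 2r_k(X)\qquad\text{for all } X\in N.
\]
In particular, for $k=\lceil n/q\rceil$ the output is a 2-individually fair set of at most $q$ agents.
\end{thm}
\begin{proof}
As before, the chosen agents have disjoint neighborhoods. Every $X\in N$ is removed from $U$ in some iteration, and Lemma~\ref{lem:terminal} applies to the agent $Y$ chosen in that iteration.
\end{proof}

\subsection{One Winner for All Upper Percentiles}

Objection Chain must be told which percentile to optimize. We finish by determining what a deterministic mechanism loses if it is not told.

\begin{thm}\label{thm:simultaneous}
There is a deterministic peer selection mechanism whose winner $W$ satisfies $r_k(W)\le 3\min_X r_k(X)$ for every $k>n/2$ and every consistent metric. No deterministic mechanism has this property with a constant smaller than 3.
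\end{thm}
\begin{proof}
Let $W$ be the single agent given by Theorem~\ref{thm:fair} for the median. For every agent $X$ and every $k>n/2$, we have $d(X,W)\le 2\med(X)\le 2r_k(X)$. Hence $r_k(W)\le 3r_k(X)$ by \eqref{eq:lip}.

For the lower bound, take the twelve \emph{old} sites from the proof of Theorem~\ref{thm:decisive-lower}, and add two \emph{new} sites $O$ and $Z$. Place nine agents at each site of $A_i$, eleven at $P_i$, one at $X_i$, one at $O$, and four at $Z$. Now $n=95$, and the median is $r_{48}$. Each agent ranks the agents at her own site first, and orders the other sites as follows.
\begin{itemize}
\item Agents in $A_i$ or at $P_i$ order the old sites as before, followed by $O$ and then $Z$.
\item The agent at $X_i$ uses the order $A_{i+2}$, $A_{i+1}$, $P_i$, $\{X_{i+1},X_{i+2}\}$, the remaining old sites, $O$, $Z$.
\item Agents at a new site put the other new site next, and put $X_0,X_1,X_2$ last.
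\end{itemize}

Obtain $e_0$ from $d_0$ by lowering the distances from $X_1$ to $P_1$, $X_0$, and $X_2$ from 3 to 2, and placing each new site at distance 3 from all other sites. No distance of 1 has been added, so $e_0$ is a metric. The only row of the earlier tables that changes is that of $P_1$, which becomes $(2,3,3,3)$. The distances from $X_0$, $X_1$, and $X_2$ to their five blocks of old sites are $(1,1,1,2,3)$, $(2,2,2,2,3)$, and $(1,2,2,2,3)$, respectively. So $e_0$ is consistent with the profile, and so are its two shifts.

Under $e_0$ there are $1+36+11=48$ agents within distance 1 of $X_0$, so $\med(X_0)=1$. The number of agents within distance 2 is $9+36+2=47$ for each site of $A_0$, 12 for $P_1$, and at most 4 for a new site. The agents at these sites thus have median cost 3. Taking shifts, we see that a winner whose median distortion is below 3 must be located at $X_0$, $X_1$, or $X_2$.

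One more metric rules out these three agents. Let distinct old sites be at distance 1, and let $O$ and $Z$ be at distance 1. Let each $X_i$ be at distance 2 from $O$ and 3 from $Z$, and let every other old site be at distance 1 from $O$ and 2 from $Z$. The only pairs at distance 3 are $\{Z,X_i\}$, and the only site at distance 1 from $Z$ is $O$, which is at distance 2 from $X_i$. So this is a metric, and it is consistent with each of the three kinds of rankings. All agents except those at $X_0,X_1,X_2$ are within distance 1 of $O$, so $r_{92}(O)=1$. Only 91 agents are within distance 2 of $X_i$, so $r_{92}(X_i)=3$.
\end{proof}

\section{Conclusion}

A group that elects one of its own members can approximate the optimal median cost within a factor of 2 from rankings alone, and lotteries cannot improve this constant. The guarantee depends on the candidates having ballots. With $0$-decisive agents, a few alternatives without a ballot already put it out of reach of deterministic mechanisms.

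We have not determined the optimal median distortion for $0$-decisive agents. It lies in $[3,4]$ for deterministic mechanisms and in $[2,3]$ for randomized ones. It would also be interesting to know whether the factor of 2 degrades gracefully when every alternative is somebody's first choice but agents are only $\alpha$-decisive for a small $\alpha>0$. Our chains of comparisons can be long, and small errors may accumulate along them.

\end{document}
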